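\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\eemph}[1]{\textbf{\textit{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\avg}[1]{\langle#1\rangle_t}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\wss}{\omega^{\mathrm{ss}}}
\newcommand{\wmin}{\omega^{\mathrm{min}}}
\newcommand{\thetass}{\theta^{\mathrm{ss}}}
\newcommand{\betass}{\beta^{\mathrm{ss}}}
\newcommand{\betaoff}{\beta^{\mathrm{off}}}
\newcommand{\lmax}{l^{\mathrm{max}}}
\DeclareMathOperator{\range}{range}

\title{Buffer Occupancy in bittide Systems\\ with Quantization and Sampling}
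\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bittide network, each node steers its clock using the number of frames waiting in its elastic buffers. Lall and Spalink computed the limiting occupancy of these buffers in a fluid approximation, leaving open the effects of discrete frames and of sampling. We show that under continuous proportional control their formula remains exact when frames are discrete. For every strongly connected network, every positive gain and all latencies, each solution whose clocks run forward approaches a periodic orbit exponentially fast. On this orbit each buffer holds the fluid value rounded down or up, and its mean over one clock period is the fluid value itself. We then consider sampled control, with the frequency limited from below by a value less than the fluid frequency, and with a bound on the gain which depends on neither the latencies nor the number of nodes. If measurements are averaged over one tick, the formula is again exact. With instantaneous measurements the occupancies stay bounded but the formula can fail: for odd $n$, a path of $n$ nodes can have two steady states which are $n/2-1$ frames apart. For small gain we bound the error in the mean occupancy, and on every strongly connected graph the bound is sharp as the gain tends to zero.
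\end{abstract}

\section{Introduction}

The bittide mechanism lets a network of machines share a logical clock without sharing a physical one~\cite{spalink,ls}. At each tick of its own oscillator, a node takes one frame from the elastic buffer of every incoming link and sends one frame on every outgoing link. A controller speeds up the oscillator when these buffers fill and slows it when they drain. The level at which a buffer settles determines both the memory it needs and the time that frames spend in it.

Lall and Spalink~\cite{occ} proved that this level converges, and gave a formula for the limit, for arbitrary latencies on a strongly connected directed graph. Their theorem concerns a fluid model, in which occupancy is a real number and is measured continuously. A real buffer holds a whole number of frames and is read periodically, and they list both effects as open problems. Neither is obviously small. The rounding error on each link is less than one frame, but it enters a feedback loop, and we will see that the loop can amplify errors of that size by a factor exponential in the number of nodes.

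Our main result, Theorem~\ref{thm:main}, is that under continuous proportional control quantization causes no steady-state error in the mean. As long as the clocks run forward, the tick times converge exponentially to those of a fluid steady state, and the occupancy averaged over a single clock period converges to the formula of~\cite{occ}. There is no restriction on the size of the gain, the latencies or the network. The proof rests on a change of phase variable which leaves every tick in place and turns the quantized model into a consensus system. It applies also to a class of nonlinear and saturating controllers. For the usual startup procedure, we show that the clocks do run forward under a mild bound on the gain.

Sampling has a different effect. For the sampled model of~\cite{bms}, with a lower frequency limit below the fluid frequency, we prove that the buffers stay bounded whenever the product of gain, maximum degree and measurement age is at most $1/3$. However, the steady state may depend on the initial conditions, so that no formula in the parameters alone can give it. We find the worst-case error of the fluid formula for the mean occupancy in the limit of small gain. We also show that averaging each measurement over one tick removes the error entirely.

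\section{Notation}

We mostly keep the notation of~\cite{occ}. The directed graph $\mathcal G$ has $n\geq2$ nodes and $m$ edges. The matrices $S,D\in\{0,1\}^{n\times m}$ mark the source and destination of each edge, and we set $B=S-D$ and $Q=DB^\tp$. Unless stated otherwise, edge $e$ has source $j$ and destination $i$, and $\sum_{e\to i}$ is the sum over edges entering $i$. The largest in-degree is $d$. When $\mathcal G$ is strongly connected, the null space of $Q$ is spanned by the all-ones vector $\one$, and there is a unique $z>0$ with $z^\tp Q=0$ and $z^\tp\one=1$. We fix a matrix $Q^\#$ with $QQ^\#Q=Q$. The columns of $Q^\#Q-I$ are then multiples of $\one$, so $B^\tp Q^\#Q=B^\tp$.

A dot denotes the right derivative. Piecewise linear functions are continuous and have finitely many pieces on each bounded interval. We write $\{s\}=s-\floor s$, and will often use the identity
\begin{equation}\label{eqn:hermite}
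\int_0^1\floor{x+s}\,ds=x\qquad\text{for all }x\in\R.
\end{equation}

\section{Modeling}

\subsection{Frame model}

Node $i$ has clock phase $\theta_i(t)$, and it \emph{ticks} when $\theta_i$ is an integer. A frame sent on edge $e$ at tick $N$ of node $j$ reaches the buffer after time $l_e$, and is removed at tick $N+\lambda_e$ of node $i$. The occupancy of the buffer is therefore
\begin{equation}\label{eqn:beta}
\beta_e(t)=\floor{\theta_j(t-l_e)}-\floor{\theta_i(t)}+\lambda_e .
\end{equation}
As in~\cite{occ}, no capacity limits are imposed on $\beta$. With base frequencies $\wu$, gain $k$ and offsets $\betaoff\in\R^m$, proportional control gives
\begin{equation}\label{eqn:model}
\dot\theta=\wu+kD(\beta-\betaoff).
\end{equation}
Equations~\eqref{eqn:beta} and~\eqref{eqn:model} form model~(1) of~\cite{occ}, which we call the \emph{frame model}.

\begin{defn}
The parameters $\mathcal P=(\mathcal G,k,l,\lambda,\wu,\betaoff)$ are \eemph{admissible} if $\mathcal G$ is strongly connected, $k>0$, $l\geq0$, $\lambda\in\Z^m$ and $\wu>0$. A \eemph{solution} is a continuous function $\theta:\R\to\R^n$ with strictly increasing components which satisfies the dynamics for $t\geq0$. An \eemph{initial condition} is a continuous function on $t\leq0$ with strictly increasing components.
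\end{defn}

We require the clocks to increase because~\eqref{eqn:beta} does not count frames if a clock runs backwards. Along a solution $\beta$ is a right-continuous step function, and so $\theta$ is piecewise linear with positive slopes for $t\geq0$.

\subsection{Fluid model}

The fluid model replaces $\beta$ in~\eqref{eqn:model} by
\[
\tilde\beta_e(t)=\theta_j(t-l_e)-\theta_i(t)+\lambda_e .
\]
Let $L=\operatorname{diag}(l)$ and $\lmax=\max_el_e$, and set
\[
v=\wu+kD(\lambda-\betaoff),\qquad X=I+kDLS^\tp,\qquad H=\frac{\one z^\tp}{z^\tp X\one},
\]
\[
R=(B^\tp Q^\#D-I)LS^\tp H+k^{-1}B^\tp Q^\#(H-I).
\]
Define the scalar $\wss$, the vector $\betass$ and the matrix $K$ by
\begin{equation}\label{eqn:bss}
\wss\one=Hv,\qquad\betass=\lambda+Rv,\qquad K=kRD.
\end{equation}
Theorem~3 of~\cite{occ} states that $\tilde\beta(t)\to\betass$ in the fluid model. We need only the algebraic part of that result, which we repeat here with a constant measurement error $w$ included.

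\begin{lem}\label{lem:fluid}
Suppose $\mathcal P$ is admissible and $w\in\R^m$. There is exactly one pair $(\omega,b)\in\R\times\R^m$ with
\[
b\in\lambda-\omega l+\range(B^\tp),\qquad\omega\one=\wu+kD(b+w-\betaoff).
\]
It has $b=\betass+Kw$, and if $w=0$ then $\omega=\wss$.
\end{lem}
\begin{proof}
Write $b=\lambda-\omega l+B^\tp x$ and $v'=v+kDw$. The equation becomes $\omega X\one-kQx=v'$. It is solvable for $x$ iff $z^\tp(\omega X\one-v')=0$, that is, iff $\omega\one=Hv'$. In that case $kB^\tp x=B^\tp Q^\#(XH-I)v'$ and $\omega l=LS^\tp Hv'$, which gives $b=\lambda+Rv'$.
\end{proof}

\subsection{Monotone controllers}

We will analyze the more general dynamics
\begin{equation}\label{eqn:general}
\dot\theta_i=f_i\bigl((D\beta)_i\bigr),
\end{equation}
where $\beta$ is the integer occupancy~\eqref{eqn:beta}.

\begin{defn}
The controller $f$ is \eemph{monotone} if each $f_i:\Z\to(0,\infty)$ is nondecreasing. It is \eemph{proper} if in addition each $f_i$ is strictly increasing, with infimum $0$ and supremum $\infty$.
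\end{defn}

The proportional law $f_i^{\mathrm p}(N)=\wu_i+k(N-(D\betaoff)_i)$ is not everywhere positive. Let $N_i^0$ be the least integer at which it is positive, and define its \emph{positive extension}
\begin{equation}\label{eqn:ext}
f_i(N)=\begin{cases}
f_i^{\mathrm p}(N)&\text{if }N\geq N_i^0,\\
2^{N-N_i^0}f_i^{\mathrm p}(N_i^0)&\text{otherwise.}
\end{cases}
\end{equation}
This controller is proper. Its increments are at most $k$, and the modified values are at most $k/2$. Solutions of~\eqref{eqn:model} have positive slopes, so they also solve~\eqref{eqn:general} with this $f$.

\subsection{Limiting behavior}

\paragraph{Relative equilibrium.}
For $b\in\R^m$ and $s\in\R$ let
\[
N_i(b,s)=\sum_{e\to i}\floor{b_e+\{s\}},\qquad
\hat f_i(b)=\int_0^1f_i\bigl(N_i(b,s)\bigr)\,ds .
\]
We have $|N_i(b,s)-(Db)_i|<d$, and $\hat f_i$ is continuous by dominated convergence.

\begin{defn}
A \eemph{relative equilibrium} of a monotone controller is a pair $\omega>0$, $\thetass\in\R^n$ such that
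\[
\hat f_i(b)=\omega\quad\text{for all }i,\qquad\text{where }b=\lambda-\omega l+B^\tp\thetass .
\]
It is \eemph{regular} if $f_i(N+1)>f_i(N)$ for every $i$ and every value $N$ of $N_i(b,\cdot)$.
\end{defn}

\begin{thm}\label{thm:eqm}
Suppose $\mathcal P$ is admissible. Then every proper controller has a regular relative equilibrium.
\end{thm}
\begin{proof}
Extend $f_i$ by linear interpolation to an increasing homeomorphism $\R\to(0,\infty)$, and let $f^{-1}(\omega)$ be the vector with entries $f_i^{-1}(\omega)$. The function $\Gamma$ given by $\Gamma_i(b)=f_i^{-1}(\hat f_i(b))-(Db)_i$ is continuous, with values in $[-d,d]^n$. For $r\in[-d,d]^n$, consider the equations
\[
f^{-1}(\omega)=Db+r,\qquad b=\lambda-\omega l+B^\tp x .
\]
They reduce to $Qx=f^{-1}(\omega)+\omega Dl-D\lambda-r$, which is solvable iff
\[
z^\tp\bigl(f^{-1}(\omega)+\omega Dl\bigr)=z^\tp(D\lambda+r).
\]
The left side is an increasing homeomorphism $(0,\infty)\to\R$. Hence $\omega$, and then $B^\tp x$, are determined uniquely and continuously by $r$. Call the resulting occupancy $b(r)$. By Brouwer's theorem there is an $r$ with $\Gamma(b(r))=r$, and this says that $\hat f_i(b(r))=\omega$ for all $i$. Regularity holds because $f_i$ is strictly increasing.
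\end{proof}

\paragraph{Relative dynamics.}
Fix a relative equilibrium of a monotone controller, and define
\[
\Phi_i(s)=\frac1\omega\int_0^sf_i\bigl(N_i(b,s')\bigr)\,ds' .
\]
The integrand is positive, has period one and has mean $\omega$. So $\Phi_i$ is an increasing piecewise linear bijection of $\R$ which fixes every integer. Given a solution of~\eqref{eqn:general}, let
\[
\psi_i=\Phi_i^{-1}(\theta_i),\qquad\zeta_i(t)=\psi_i(t)-\omega t-\thetass_i,\qquad
q_e(t,x)=\floor{\omega t+\thetass_i+b_e+x}.
\]
Since $\floor{\psi_i}=\floor{\theta_i}$, we may replace $\theta$ by $\psi$ in~\eqref{eqn:beta}. This gives
\begin{equation}\label{eqn:betarel}
\beta_e(t)=q_e\bigl(t,\zeta_j(t-l_e)\bigr)-\floor{\psi_i(t)}
=\bigl\lfloor b_e+\{\psi_i(t)\}+\zeta_j(t-l_e)-\zeta_i(t)\bigr\rfloor .
\end{equation}
Similarly $\floor{b_e+\{\psi_i\}}=q_e(t,\zeta_i)-\floor{\psi_i}$. It follows that $(D\beta)_i=N_i+\Delta_i$, where $N_i=N_i(b,\psi_i(t))$ and
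\[
\Delta_i(t)=\sum_{e\to i}\Bigl(q_e\bigl(t,\zeta_j(t-l_e)\bigr)-q_e\bigl(t,\zeta_i(t)\bigr)\Bigr).
\]
By the chain rule, the dynamics~\eqref{eqn:general} are equivalent to
\begin{equation}\label{eqn:rel}
\dot\zeta_i=\omega\left(\frac{f_i(N_i+\Delta_i)}{f_i(N_i)}-1\right).
\end{equation}
No approximation has been made. Every constant $\zeta=\bar\zeta\one$ solves~\eqref{eqn:rel}, so $\theta_i(t)=\Phi_i(\omega t+\thetass_i+\bar\zeta)$ is an exact solution of~\eqref{eqn:general}, on which $\beta$ has period $1/\omega$. The frequency of each clock varies within a period, but its ticks are evenly spaced.

\paragraph{Stability.}
In each term of $\Delta_i$ the same quantizer acts on both $\zeta_j$ and $\zeta_i$, and its thresholds move at speed $\omega$. Even a very small disagreement is therefore detected during some part of each period. Let $\zeta^-(t)$ and $\zeta^+(t)$ be the least and greatest values of the components of $\zeta$ on $[t-\lmax,t]$, and let $V=\zeta^+-\zeta^-$.

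\begin{thm}\label{thm:stab}
Suppose $\mathcal P$ is admissible and $f$ is monotone with a regular relative equilibrium. For every initial condition, \eqref{eqn:general} has a unique solution. For $t\geq0$, $\zeta^-$ is nondecreasing, $\zeta^+$ is nonincreasing, and $V(t)\leq c_0\exp(-\sigma t)$ for some $c_0$. The rate $\sigma>0$ does not depend on the initial condition.
\end{thm}
\begin{proof}
\emph{Monotonicity and existence.} Let $t_0\geq0$, and suppose some component of $\zeta$ later falls below $\zeta^-(t_0)$. Let $t^*$ be the infimum of the times at which this happens. Since $\zeta$ is piecewise linear, there is an $i$ with $\zeta_i(t^*)=\zeta^-(t_0)$ and $\dot\zeta_i(t^*)<0$. But $q_e$ is nondecreasing in its second argument, so $\Delta_i(t^*)\geq0$, contradicting~\eqref{eqn:rel}. The argument for $\zeta^+$ is the same, and both apply on any interval on which the solution exists.

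A solution must continue linearly until some $\theta_i(t)$ or $\theta_j(t-l_e)$ reaches its next integer, and this rule constructs it uniquely. By the bound just proved, $\theta$ is bounded on bounded intervals, so these events cannot accumulate.

\emph{Bounds on the derivative.} Fix $t_0\geq0$ and let $x_i=\zeta_i-\zeta^-(t_0)$, which is nonnegative for $t\geq t_0-\lmax$. Let
\[
\eta=\min\frac{f_i(N-d)}{f_i(N)}\in(0,1],\qquad\kappa=\min\frac{f_i(N+1)}{f_i(N)}-1>0,
\]
where the minima are over all $i$ and the finitely many values $N$ of $N_i(b,\cdot)$. Let $J_e$ be the set of jump times of $t\mapsto q_e(t,\zeta^-(t_0))$. These are spaced $1/\omega$ apart. For $0<c\leq1$ let
\[
E_e(c)=\bigcup_{\tau\in J_e}[\tau-c/\omega,\tau),\qquad F_i(c)=\bigcup_{e\to i}E_e(c).
\]
Then $q_e(t,\zeta^-(t_0)+c)-q_e(t,\zeta^-(t_0))$ is the indicator function of $E_e(c)$. So at any time $t\geq t_0$ with $x_i(t)\leq c$, the following hold.
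\begin{itemize}
\item[(a)] Each term of $\Delta_i$ is at least $-1$, and so $\dot x_i\geq-(1-\eta)\omega$.
\item[(b)] If $t\notin F_i(c)$, then each term is nonnegative, and so $\dot x_i\geq0$.
\item[(c)] If $t\notin F_i(c)$, and for some edge $e$ entering $i$ and some $c'\leq1$ we have $x_j(t-l_e)\geq c'$ and $t\in E_e(c')$, then $\Delta_i\geq1$, and so $\dot x_i\geq\kappa\omega$.
\end{itemize}

\emph{A positive value persists.} Let $T=(n+1)(\lmax+1/\omega)$ and $\rho=\eta^{1+d\ceil{\omega T}}$. We claim that for $s\geq t_0$ and $0<c\leq1$,
\begin{equation}\label{eqn:persist}
x_i(s)\geq c\quad\Longrightarrow\quad x_i\geq\rho c\ \text{ on }[s,s+T].
\end{equation}
First suppose that $(s,t)$ contains no point of $\bigcup_{e\to i}J_e$. Then $F_i(c)\cap(s,t)\subset[t-c/\omega,t)$. Integrating (a) and (b) from the last time in $[s,t]$ at which $x_i\geq c$, we get $x_i(t)\geq c-(1-\eta)c=\eta c$. An open interval of length at most $T$ contains at most $d\ceil{\omega T}$ points of $\bigcup_{e\to i}J_e$. Splitting it at these points and iterating gives~\eqref{eqn:persist}.

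\emph{A positive value crosses each edge.} Let $\gamma=\kappa/(1+(1+\kappa)d)<1$. Suppose that $x_j\geq c$ on $[s,s+1/\omega]$, where $s\geq t_0$ and $0<c\leq1$, and let $e$ be an edge from $j$ to $i$. We claim that $x_i\geq\gamma c$ somewhere in $\mathcal I=[s+l_e,s+l_e+1/\omega]$. Suppose not. The set $E_e(c)\cap\mathcal I$ has measure $c/\omega$, and $F_i(\gamma c)\cap\mathcal I$ has measure at most $d\gamma c/\omega$. By (a), (b) and (c), the increase of $x_i$ over $\mathcal I$ is at least
\[
\kappa(c-d\gamma c)-d\gamma c=\gamma c .
\]
Since $x_i\geq0$ at the left end of $\mathcal I$, this is a contradiction.

\emph{Contraction.} Let $W=\zeta^+(t_0+\lmax)-\zeta^-(t_0)$, so that $0\leq W\leq V(t_0)$, and let $\alpha=\rho(\gamma\rho)^{n-1}<1$. We show that
\begin{equation}\label{eqn:contract}
V(t_0+T)\leq W-\alpha\min\{W,1\}.
\end{equation}
This follows from monotonicity if $W=0$. Otherwise let $c=\min\{W,1\}$. Some node $i_0$ has $x_{i_0}\geq c$ at some time in $[t_0,t_0+\lmax]$. By induction using the two claims, a node $i$ at directed distance $r$ from $i_0$ satisfies
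\[
x_i\geq\rho(\gamma\rho)^rc\quad\text{on }[t_0+\lmax+r(\lmax+1/\omega),\ t_0+T].
\]
Since $r\leq n-1$, all of these intervals contain $[t_0+T-\lmax,t_0+T]$. Thus $\zeta^-(t_0+T)\geq\zeta^-(t_0)+\alpha c$, while $\zeta^+(t_0+T)\leq\zeta^-(t_0)+W$. This proves~\eqref{eqn:contract}.

The right side of~\eqref{eqn:contract} is increasing in $W$, so we may replace $W$ by $V(t_0)$. Hence in each time $T$ the function $V$ falls by at least $\alpha$ until it is at most one, and after that by a factor of $1-\alpha$. Neither $\alpha$ nor $T$ depends on the initial condition.
\end{proof}

Let $t_i(N)$ be the time at which $\theta_i=N$, and let $\bar\zeta$ be the common limit of $\zeta^-$ and $\zeta^+$.

\begin{cor}\label{cor:occ}
Under the hypotheses of Theorem~\ref{thm:stab}, for all $t\geq0$ and all integers $N\geq\theta_i(0)$,
\begin{gather*}
\floor{b_e-V(t)}\leq\beta_e(t)\leq\ceil{b_e+V(t)},\qquad
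\Bigl|\,\omega\int_t^{t+1/\omega}\beta_e(s)\,ds-b_e\Bigr|\leq V(t),\\
\bigl|\omega t_i(N)+\thetass_i+\bar\zeta-N\bigr|\leq V(t_i(N)).
\end{gather*}
\end{cor}
\begin{proof}
The first statement follows from the last expression in~\eqref{eqn:betarel}. For $s\geq t$, the middle expression gives
\[
\beta_e(s)\leq\floor{\omega s+\thetass_i+b_e+\zeta^+(t)}-\floor{\omega s+\thetass_i+\zeta^-(t)}.
\]
By~\eqref{eqn:hermite}, the right side has mean $b_e+V(t)$ over a period. Exchanging $\zeta^+$ and $\zeta^-$ gives the lower bound. The third statement holds because $\psi_i(t_i(N))=N$.
\end{proof}

\section{Limiting buffer occupancy}

We now return to proportional control and identify the limit.

\begin{thm}\label{thm:main}
Suppose $\mathcal P$ is admissible, and let $\wss$ and $\betass$ be the fluid values~\eqref{eqn:bss}. Let $\theta$ be any solution of the frame model~\eqref{eqn:beta}--\eqref{eqn:model}, so that in particular its clocks are strictly increasing. Then $\wss>0$, and there is a function $\varepsilon(t)=c_0\exp(-\sigma t)$, with $\sigma>0$ independent of the initial condition, such that the following hold.
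\begin{itemize}
\item[(i)] For every edge $e$ and all $t\geq0$,
\[
\floor{\betass_e-\varepsilon(t)}\leq\beta_e(t)\leq\ceil{\betass_e+\varepsilon(t)}.
\]
\item[(ii)] For every edge $e$ and all $t\geq0$,
\[
\Bigl|\,\wss\int_t^{t+1/\wss}\beta_e(s)\,ds-\betass_e\Bigr|\leq\varepsilon(t).
\]
\item[(iii)] There is a vector $\theta^\infty$ with $\betass=\lambda-\wss l+B^\tp\theta^\infty$ such that, for every node $i$ and all integers $N\geq\theta_i(0)$,
\[
|\wss t_i(N)+\theta_i^\infty-N|\leq\varepsilon(t_i(N)).
\]
\end{itemize}
\end{thm}
\begin{proof}
The function $\theta$ solves~\eqref{eqn:general} with the proper controller~\eqref{eqn:ext}. Theorem~\ref{thm:eqm} provides a regular relative equilibrium, with frequency $\omega>0$ and occupancy $b$, to which Theorem~\ref{thm:stab} and Corollary~\ref{cor:occ} apply. In particular, the mean of $\beta$ over $[0,t]$ tends to $b$. Also $\theta(t)/t\to\omega\one$, since $\zeta$ is bounded and $|\theta_i-\psi_i|<1$. Averaging~\eqref{eqn:model} over $[0,t]$ and letting $t\to\infty$ gives
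\[
\omega\one=\wu+kD(b-\betaoff).
\]
By Lemma~\ref{lem:fluid}, $\omega=\wss$ and $b=\betass$. The three statements now follow from Corollary~\ref{cor:occ}, with $\theta^\infty=\thetass+\bar\zeta\one$.
\end{proof}

If $\betass_e$ is not an integer, then after a finite time the buffer takes only the two values $\floor{\betass_e}$ and $\ceil{\betass_e}$. The fraction of each period spent at the upper value tends to $\{\betass_e\}$, so $\beta_e$ itself does not converge. If $\betass_e$ is an integer, the buffer is eventually within one frame of it.

The waiting time of individual frames does converge. The frame removed at tick $N$ has been in the buffer for time $t_i(N)-t_j(N-\lambda_e)-l_e$, and by (iii) this tends to $\betass_e/\wss$.

\paragraph{The saturated case.}
An oscillator has a limited tuning range. The theorem survives this limit, however long the controller spends in saturation.

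\begin{cor}\label{cor:sat}
Suppose $\mathcal P$ is admissible, and each component of the right side of~\eqref{eqn:model} is clipped to a closed interval of positive numbers containing $[\wss-kd,\wss+kd]$. Then every initial condition gives a unique solution, and it satisfies (i)--(iii) of Theorem~\ref{thm:main}.
\end{cor}
\begin{proof}
The clipped controller $f$ is monotone. By Lemma~\ref{lem:fluid},
\[
f_i^{\mathrm p}\bigl(N_i(\betass,s)\bigr)=\wss+k\bigl(N_i(\betass,s)-(D\betass)_i\bigr),
\]
which lies in the interior of the interval. By~\eqref{eqn:hermite} we get $\hat f_i(\betass)=\wss$. So the fluid steady state is a regular relative equilibrium, and Theorem~\ref{thm:stab} and Corollary~\ref{cor:occ} apply.
\end{proof}

\subsection{Steady initial conditions}

Without clipping, a large gain or an extreme initial condition can make~\eqref{eqn:model} call for a nonpositive frequency, and then there is no solution in our sense. We rule this out for the startup considered in~\cite{occ}. The system has \eemph{steady initial conditions} if $\theta(t)=\wu t+\theta^0$ for $t\leq0$ and $\betaoff=\beta(0)$. Here $\betaoff$ is the integer occupancy at time zero, and it is this value which enters~\eqref{eqn:bss}.

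\begin{thm}\label{thm:steady}
Suppose $\mathcal P$ is admissible, the initial conditions are steady, and $3kd\leq\min_i\wu_i$. Then the frame model has a unique solution, and Theorem~\ref{thm:main} applies to it. All frequencies remain at least $\min_i\wu_i-2kd$.
\end{thm}
\begin{proof}
Let $\theta$ be the solution of~\eqref{eqn:general} with the controller~\eqref{eqn:ext}. We have $\dot\theta=\wu$ for $t\leq0$. Between ticks of node $i$ its buffers can only fill, so $\dot\theta_i$ is nondecreasing. At a tick, $\dot\theta_i$ drops by at most $kd$. Define $T>0$ by $1/T=\min_i\wu_i-kd$. We claim that
\[
u_i(t)=\theta_i(t)-\theta_i(t-T)\geq1\qquad\text{for all }i\text{ and }t.
\]
While $\theta_i(t)\leq\theta_i^0+1$, at most one tick has occurred after time zero, so $\dot\theta_i\geq1/T$. This proves the claim for $t\leq T$. If it fails later, let $t^*\geq T$ be the infimum of the times of failure. Some $i$ has $u_i(t^*)=1$ and $\dot u_i(t^*)<0$. For each edge entering $i$ we have $u_j(t^*-l_e)\geq1$, and so $\beta_e(t^*)\geq\beta_e(t^*-T)$. Since $f_i$ is increasing, $\dot u_i(t^*)\geq0$, a contradiction.

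Consecutive ticks are thus at most $T$ apart. As the frequency is nondecreasing between them, it is at least $1/T$ just before each tick. Hence it is always at least $1/T-kd\geq k$. The modified values in~\eqref{eqn:ext} are at most $k/2$, so they never occur, and $\theta$ solves~\eqref{eqn:model}. Uniqueness follows from Theorem~\ref{thm:stab}.
\end{proof}

\section{Sampled control}

\subsection{Abstract frame model}

In the abstract frame model of~\cite{bms}, each node samples according to its own clock. Fix an integer period $p\geq1$, an actuation delay of $a\geq0$ ticks, sampling phases $\phi_i\in[0,1)$, and a frequency limit $\wmin>0$. Sample $r\in\Z$ is taken when $\theta_i=\phi_i+rp$, and gives a measurement $y_e^r$ for each incoming edge. For $t\geq0$, while $\phi_i+rp+a\leq\theta_i(t)<\phi_i+(r+1)p+a$, the frequency is
\begin{equation}\label{eqn:afm}
\dot\theta_i(t)=\max\Bigl\{\wmin,\ \wu_i+k\sum_{e\to i}(y_e^r-\betaoff_e)\Bigr\}.
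\end{equation}
The maximum enforces the positive lower bound on frequency which is assumed in~\cite{bms}. We consider two kinds of measurement.
\begin{itemize}
\item A \eemph{point measurement}, as in~\cite{bms}, is the value of $\beta_e$ at the sample time.
\item An \eemph{averaged measurement} is $\int\beta_e\,d\theta_i$, taken as $\theta_i$ goes from $\phi_i+rp-1$ to $\phi_i+rp$.
\end{itemize}
In this section initial conditions are piecewise linear with slopes at least $\wmin$. The solution is constructed uniquely one update at a time. Updates cannot accumulate, because $\dot\theta_i(t)$ is bounded by an affine function of $\max_j\theta_j(t)$. The data used at any time are no older than
\[
h=(p+a+1)/\wmin .
\]

\paragraph{Relative dynamics.}
We have $\beta_e=\floor{\tilde\beta_e+\{\theta_i\}}$. By~\eqref{eqn:hermite}, an averaged measurement lies between the least and greatest values of $\tilde\beta_e$ in its window, and so equals $\tilde\beta_e$ at some time in that window. For both kinds of measurement, the value in use at time $t$ is therefore
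\[
\tilde\beta_e(\tau_e(t))+\epsilon_e(t),\qquad t-h\leq\tau_e(t)\leq t .
\]
Here $\epsilon_e=0$ for averaged measurements, and $\phi_i-1<\epsilon_e\leq\phi_i$ for point measurements. Choose $\thetass$ with $\betass=\lambda-\wss l+B^\tp\thetass$, and let $\xi=\theta-\wss t\one-\thetass$. Then $\tilde\beta_e(t)=\betass_e+\xi_j(t-l_e)-\xi_i(t)$ and
\begin{equation}\label{eqn:xi}
\dot\xi_i=\max\bigl\{\wmin-\wss,\ (\A\xi+kD\epsilon)_i\bigr\},\qquad
(\A x)_i=k\sum_{e\to i}\bigl(x_j(\tau_e-l_e)-x_i(\tau_e)\bigr).
\end{equation}
In the definition of $\A$, the functions $\tau_e$ are those of the given solution.

\paragraph{Stability.}
A node's own state is delayed in~\eqref{eqn:xi}, so the largest component of $\xi$ can increase. We handle this using the exponential ordering of Smith and Thieme~\cite{smith}. Let
\[
\mu=3kd,\qquad T_0=\lmax+1/\mu,\qquad x^\dagger=x+\dot x/\mu .
\]

\begin{lem}\label{lem:pos}
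Suppose $\mu h\leq1$ and $t_0\geq0$. Let $x$ be piecewise linear, with $x\geq0$ and $x^\dagger\geq0$ on $[t_0-T_0,t_0)$, and with $\dot x_i\geq\min\{0,(\A x)_i\}$ for all $i$ and $t\geq t_0$. Then $x\geq0$ and $x^\dagger\geq0$ for $t\geq t_0$. If moreover $\dot x\geq\A x$ for $t\geq t_0$, then $\mu x_i^\dagger\geq k\sum_{e\to i}x_j(\tau_e-l_e)$ there.
\end{lem}
\begin{proof}
Suppose $x,x^\dagger\geq0$ on $[t_0-T_0,t)$, where $t\geq t_0$. Then $\exp(\mu s)x_i(s)$ is nondecreasing on this interval, so $x_i(\tau_e)\leq\exp(\mu h)x_i(t)\leq3x_i(t)$. Hence
\begin{equation}\label{eqn:key}
(\A x)_i(t)+\mu x_i(t)\geq k\sum_{e\to i}x_j(\tau_e-l_e).
\end{equation}
By adding a small positive constant to every component, and later letting it tend to zero, we may assume that $x$ and $x^\dagger$ are strictly positive before $t_0$. Suppose some $x_i^\dagger$ later becomes nonpositive. By right continuity there is a first such time $t$. All components of $x$ are positive up to and including $t$, and then~\eqref{eqn:key} and the hypothesis give $x_i^\dagger(t)>0$, a contradiction. The last statement also follows from~\eqref{eqn:key}.
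\end{proof}

Let $\xi^-(t)$ and $\xi^+(t)$ be the infimum and supremum of all components of $\xi$ and $\xi^\dagger$ on $[t-T_0,t)$, and let $U=\xi^+-\xi^-$. Define
\[
T=(2n+2)T_0,\qquad\alpha=\tfrac12(3d)^{-n}\exp(-\mu T),\qquad C=\mu T/\alpha .
\]
The constant $C$ depends only on $n$, $d$ and $k\lmax$, and it stays bounded as $k\to0$.

\begin{lem}\label{lem:iss}
Suppose $\mathcal P$ is admissible, $\wmin<\wss$ and $\mu h\leq1$. With point measurements, $\limsup_{t\to\infty}U(t)\leq C$. With averaged measurements, $\xi^-$ is nondecreasing, $\xi^+$ is nonincreasing, and $U(t+T)\leq(1-\alpha)U(t)$ for $t\geq0$.
\end{lem}
\begin{proof}
Let $\nu=kd$ for point measurements and $\nu=0$ for averaged ones, so that $|k(D\epsilon)_i|\leq\nu$. Fix $t_0\geq0$ and set
\[
x_i=\xi_i-\xi^-(t_0)+\nu(t-t_0+T_0),\qquad\bar x_i=\xi^+(t_0)-\xi_i+\nu(t-t_0+T_0).
\]
The operator $\A$ maps $\one$ to zero and $t\one$ to $-kDl\leq0$. So~\eqref{eqn:xi} gives $\dot x\geq\A x$ and $\dot{\bar x}_i\geq\min\{0,(\A\bar x)_i\}$. Lemma~\ref{lem:pos} applies to both functions, and shows that for $t\geq t_0$
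\begin{equation}\label{eqn:drift}
\xi^+(t)\leq\xi^+(t_0)+\nu(t-t_0+2T_0),\qquad\xi^-(t)\geq\xi^-(t_0)-\nu(t-t_0+2T_0).
\end{equation}

Let $W$ be the largest value of any component of $x$ on $[t_0,t_0+2T_0]$. On the second half of this interval we have $\xi_i-\xi^-(t_0)\leq W-2\nu T_0$ and $(\A\xi)_i\leq kd(W+\nu T_0)$. The latter gives $\dot\xi_i/\mu\leq W+2\nu T_0$. Therefore
\[
G=\xi^+(t_0+2T_0)-\xi^-(t_0)\leq2W .
\]

Let $Z_i(t)=\exp(\mu(t-t_0))x_i(t)$. By Lemma~\ref{lem:pos} these functions are nondecreasing for $t\geq t_0-T_0$, and $\dot Z_i(t)\geq kZ_j(t-T_0)$ for each edge $j\to i$ and all $t\geq t_0$. Now $kT_0\geq1/(3d)$. So if $Z_j\geq c$ from time $s\geq t_0$ onwards, then $Z_i\geq c/(3d)$ from time $s+2T_0$ onwards. Some component of $Z$ is at least $W$ from time $t_0+2T_0$, and so all components are at least $(3d)^{1-n}W$ from time $t_0+2nT_0$. After a further time $T_0$, both $Z_i$ and $\dot Z_i/\mu$ are at least $(3d)^{-n}W$. Thus $x_i$ and $x_i^\dagger$ are at least $2\alpha W\geq\alpha G$ on $[t_0+T-T_0,t_0+T)$, and
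\[
\xi^-(t_0+T)\geq\xi^-(t_0)+\alpha G-\nu(T+2T_0).
\]
Applying~\eqref{eqn:drift} from time $t_0+2T_0$ gives $\xi^+(t_0+T)\leq\xi^-(t_0)+G+\nu T$. Applying it from time $t_0$ gives $G\leq U(t_0)+4\nu T_0$. Since $6T_0\leq T$, we conclude that
\[
U(t_0+T)\leq(1-\alpha)U(t_0)+3\nu T .
\]
Together with~\eqref{eqn:drift}, which also bounds $U$ on $[0,T]$, this proves both statements.
\end{proof}

\subsection{Buffer occupancy under sampling}

Write $\avg{\cdot}$ for the mean over $[0,t]$, and $\|K_e\|_1$ for the sum of the absolute values of row $e$ of $K$. Let $\bar\epsilon_e=\phi_i-\frac12$, the midpoint of the range of $\epsilon_e$ for point measurements.

\begin{thm}\label{thm:sampled}
Suppose $\mathcal P$ is admissible, $\wmin<\wss$ and $3kdh\leq1$. For every initial condition, the solution of~\eqref{eqn:afm} has the following properties.
\begin{itemize}
\item[(i)] With averaged measurements, all conclusions of Theorem~\ref{thm:main} hold, and $\dot\theta\to\wss\one$.
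\item[(ii)] With point measurements, $\limsup_{t\to\infty}|\beta_e(t)-\betass_e|\leq C+1$.
\item[(iii)] With point measurements, suppose also that $\mu C<\wss-\wmin$, and let $\delta=\mu hC$. Then
\begin{equation}\label{eqn:mean}
\limsup_{t\to\infty}\bigl|\avg{\beta_e}-\betass_e-(K\bar\epsilon)_e\bigr|\leq\bigl(\tfrac12+2\delta\bigr)\|K_e\|_1+\delta .
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
We have $|\tilde\beta_e(t)-\betass_e|\leq U(t)$, and $|\dot\xi_i|\leq\mu U(t)$ on $[t-T_0,t)$. Part (ii) follows from Lemma~\ref{lem:iss}, since $|\beta_e-\tilde\beta_e|<1$. For part (i), equation~\eqref{eqn:betarel} holds with $(\psi,\zeta,\omega,b)$ replaced by $(\theta,\xi,\wss,\betass)$. The proof of Corollary~\ref{cor:occ} then applies with $\xi^\pm$ in place of $\zeta^\pm$, and $U$ decays exponentially.

For part (iii), we have $\limsup|\dot\xi_i|\leq\mu C$, so the frequency limit is eventually inactive. From then on
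\[
\dot\theta=\wu+kD(\tilde\beta+w-\betaoff),\qquad w_e(t)=\epsilon_e(t)+\tilde\beta_e(\tau_e(t))-\tilde\beta_e(t),
\]
and $\limsup|w_e-\bar\epsilon_e|\leq\frac12+2\delta$. Every sequence of times tending to infinity has a subsequence along which $\avg{\tilde\beta}$, $\avg w$ and $\theta_1(t)/t$ converge, say to $b$, $\bar w$ and $\omega$. Differences between phases are bounded, so $\avg{\dot\theta}\to\omega\one$. Since $\dot\theta$ is bounded for $t\geq0$, we also have
\[
\avg{\theta_j(\cdot)-\theta_j(\cdot-l_e)}=\frac1t\Bigl(\int_{t-l_e}^t\theta_j-\int_{-l_e}^0\theta_j\Bigr)\to\omega l_e .
\]
Hence $b\in\lambda-\omega l+\range(B^\tp)$, and Lemma~\ref{lem:fluid} gives $b=\betass+K\bar w$. This proves~\eqref{eqn:mean} for $\tilde\beta$, without the final $\delta$.

It remains to average $\beta_e-\tilde\beta_e=\{\theta_i(t)\}-\{\theta_j(t-l_e)\}$. The integral of $\dot\theta_i(\{\theta_i\}-\frac12)$ over $[0,t]$ is bounded, and $\wss=\dot\theta_i-\dot\xi_i$. So for every node,
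\[
\limsup_{t\to\infty}\bigl|\avg{\{\theta_i\}-\tfrac12}\bigr|\leq\frac{\mu C}{2\wss}\leq\frac\delta2,
\]
which completes the proof.
\end{proof}

The next result shows that point measurements do cause errors of this size.

\begin{thm}\label{thm:lower}
Consider~\eqref{eqn:afm} with point measurements, and fix any $p$, $a$ and $\omega>\wmin$.
\begin{itemize}
\item[(i)] Take any strongly connected graph, any $\lambda$ and $\phi$, and $\wu=\omega\one$. Let $w\in\R^m$ satisfy $|w_e-\bar\epsilon_e|<\frac12$ for all $e$. There are latencies and integer offsets such that, for every $k>0$, some solution has $\avg\beta\to\betass+Kw$.
\item[(ii)] On the bidirectional path with an odd number $n\geq3$ of nodes, for every $k>0$, there are admissible parameters with $l=0$ and sampling phases for which two solutions have limiting mean occupancies differing by $n/2-1$ on one edge.
\end{itemize}
\end{thm}
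\begin{proof}
We use solutions of the form $\theta(t)=\omega t\one+x$. For these $\tilde\beta$ is constant, every measurement on edge $e$ equals $\floor{\tilde\beta_e+\phi_i}$, and $\avg\beta\to\tilde\beta$ by~\eqref{eqn:hermite}.

For (i), let $x=\phi$, and choose $l_e\in[0,1/\omega)$ so that $\{\phi_j-\omega l_e\}=\phi_i-w_e$. Then the measurement is $\tilde\beta_e+w_e$, and we take this integer as $\betaoff_e$. All corrections vanish, so $\theta$ is a solution. Lemma~\ref{lem:fluid} gives $\tilde\beta=\betass+Kw$.

For (ii), write $n=2q+1$. Let $\betaoff=\lambda$, $\phi_i=1/4$ and $\wu_i=\omega+ko_i$, where $o_i=1$ for even $i$ and $o_i=0$ for odd $i$. Given any $\chi\in\{0,1\}^{2q}$ with exactly $q$ ones, set
\[
A_i=\sum_{s<i}\chi_s-\sum_{s\leq i}o_s,\qquad x_{i+1}-x_i=A_i+\chi_i/2\qquad\text{for }1\leq i\leq2q .
\]
Relative to the offsets, the measurement on $i+1\to i$ is $A_i$, and that on $i\to i+1$ is $-A_i-\chi_i$. At every node $i$, including the two ends, the incoming values sum to $-o_i$. So $\theta$ is a solution. Placing the ones of $\chi$ first, or placing them last, gives values of $x_{q+1}-x_q$ which differ by $q-1/2=n/2-1$.
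\end{proof}

\paragraph{The small-gain case.}
As $k\to0$ with the other parameters fixed, we have $\delta\to0$ and
\[
K\to K^0=B^\tp Q^\#(\one z^\tp-I)D,
\]
a matrix which depends only on the graph. The right side of~\eqref{eqn:mean} tends to $\frac12\|K_e^0\|_1$. In Theorem~\ref{thm:lower}(i) we have $\wss\to\omega$, so the hypotheses of Theorem~\ref{thm:sampled}(iii) hold for small $k$. Choosing the entries of $w-\bar\epsilon$ close to $\pm\frac12$, with the signs of $K_e^0$, shows that the limiting bound cannot be reduced for any edge of any strongly connected graph.

This quantity can be exponentially large even when $d=2$. For $q\geq2$, take nodes $\pm1,\dots,\pm q$. Take the edges $i+1\to i$ for $1\leq i<q$, the edges $1\to i$ for $2\leq i\leq q$, the edge $-q\to q$, and the mirror images of all of these. Let $w$ be $1$ on the edge $2\to1$, $-1$ on its mirror image, and zero elsewhere. By symmetry $z^\tp Dw=0$, so $K^0w=B^\tp x$ where $Qx=-Dw$. The equations at nodes $1,\dots,q-1$ read
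\[
x_1-x_2=1,\qquad x_1-x_{i+1}=2(x_1-x_i)\quad\text{for }2\leq i<q .
\]
So the edge $1\to q$ has $\|K_e^0\|_1\geq2^{n/2-2}$. The exponential dependence of $C$ on $n$ is therefore unavoidable in general. On the same graph, under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:sampled}(i), the error in the limiting mean is zero.

\section{Related work}

The bittide mechanism originates in~\cite{spalink}, and its use for logical synchrony is described in~\cite{ls}. The abstract frame model was introduced in~\cite{bms}, where its solutions are shown to exist and be unique. The convergence results for bittide that we know of all concern fluid models~\cite{res,reframing,occ,rotation}, with agreement at the level of frames checked by simulation and on hardware~\cite{hardware}. The closest is~\cite{occ}. The formula for $\betass$, the calculation in Lemma~\ref{lem:fluid} and the notion of steady initial conditions are taken from there.

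Mutual synchronization of clocks over links with delay was studied much earlier for telephone networks, using continuous phase models~\cite{gersho,karnaugh,sandberg}. It is also classical that the average output of a flip-flop phase comparator is linear in the phase difference~\cite{byrne}. Identity~\eqref{eqn:hermite} expresses the same fact, and it underlies the use of dither in feedback loops~\cite{zames} and in randomized consensus~\cite{aysal}. In our setting the clocks supply their own dither, and the conclusion is exact and global, with no separation of time scales. The function $\hat f_i$ is, on each unit cube, the extension of Lov\'asz~\cite{lovasz}. Reparametrizing an oscillator so that its phase advances uniformly is a standard device; see for example~\cite{mirollo}.

For continuous-time consensus with quantized states and no drift, solutions are known to reach agreement up to the precision of the quantizer~\cite{ceragioli,frasca}. Quantizers which act unequally on a node and its neighbors can produce equilibria far from consensus on paths~\cite{opinion}, a phenomenon related to Theorem~\ref{thm:lower}. Both of our contraction arguments follow the familiar plan of passing a lower bound along the edges of the graph~\cite{moreau,blondel}, which is applied to systems with disturbances in~\cite{shi}. Lemmas~\ref{lem:pos} and~\ref{lem:iss} combine that plan with the ordering of~\cite{smith}. They serve here as tools, and we have not optimized their constants.

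\section{Conclusions}

Under continuous proportional control, with clocks that run forward, the fluid formula gives exactly the limiting mean occupancy and the limiting frame delay of the quantized system. Under sampled control satisfying the hypotheses of Theorem~\ref{thm:sampled}, the outcome depends on how the buffer is read. Reading it at a fixed point of the clock cycle leaves a bias which the network can amplify, whereas averaging over one tick leaves none.

Several questions remain. The averaged measurement is an idealization which needs time resolution finer than one tick, and our sampled model omits the finite frequency steps of real oscillators. For point measurements we have a sharp small-gain bound on the mean occupancy, but the pointwise constant $C$ is conservative, as is the convergence rate in Theorem~\ref{thm:stab}. We have not treated changes in topology.

\end{document}
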